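\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\calE}{\mathcal E}
\newcommand{\calC}{\mathcal C}
\newcommand{\sfG}{\mathsf G}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\err}{\mathfrak e}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\law}{law}

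\title{On-slice preconditioning and Ideal Slice Sampling\\ for quasi-log-concave densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider unnormalized densities on $\R^d$ with convex superlevel sets, which are maximal on a known ball and vanish outside a known concentric ball. We show that $\Ot(d^{10/3})$ expected density evaluations suffice to learn, with high probability, a level-dependent preconditioner with the following property. The resulting Hybrid Slice Sampler is exactly reversible and, in stationarity, reproduces a transition of Ideal Slice Sampling up to total variation error $\delta$, at an expected cost of $\Ot(d^{7/3})$ evaluations. We also sample from any such density, and integrate it to constant relative error, with $\Ot(d^{10/3})$ expected evaluations, even when Ideal Slice Sampling is exponentially slow. The ratio of the two radii and $1/\delta$ enter only polylogarithmically. Applying the fastest known rounding and volume algorithms to each slice would cost $\Ot(d^4)$.
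\end{abstract}

\section{Introduction}

Much of Bayesian computation comes down to drawing from a distribution
\[
\pi(\mathrm dx)=c^{-1}\varpi(x)\,\mathrm dx,\qquad c=\int_{\R^d}\varpi(x)\,\mathrm dx,
\]
or to estimating $c$, when one can only evaluate $\varpi$. Slice sampling \cite{Neal} approaches $\pi$ through its \emph{slices} $\sfG(t):=\{x:\varpi(x)>t\}$. From a state $x$, Ideal Slice Sampling draws $t$ uniformly from $(0,\varpi(x))$, and then draws the next state from the uniform distribution $\nu_t$ on $\sfG(t)$. The second draw is rarely available. Hybrid Slice Sampling replaces it by one step of a $\nu_t$-reversible \emph{on-slice kernel} $H_t$.

Power, Rudolf, Sprungk and Wang \cite{PRSW} measure the price of this replacement by weak Poincar\'e inequalities. Their most detailed application concerns \emph{quasi-log-concave} targets, meaning those with convex slices. This class contains all log-concave distributions, many heavy-tailed ones, and spike-and-slab shapes. Their bound for Hit-and-Run within slice sampling is polynomial in the condition numbers of the slices, which can vary with $t$ and be unbounded. At the end of \cite[Section~4.3]{PRSW} they propose \emph{on-slice preconditioning}, that is, a separate linear change of variables for each slice, and leave open whether it can be implemented effectively.

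We study this question in terms of the number of evaluations of $\varpi$. The difficulty lies in the number of slices. Even between two balls of comparable radii, the volume can double of order $d$ times, and the shape can change with every doubling. Rounding one convex body costs $\Ot(d^3)$ membership tests \cite{LPST}, so treating the slices separately costs $\Ot(d^4)$.

Suppose that $\varpi$ is maximal on a known ball and vanishes outside a known concentric one (Assumption~\ref{ass}). We obtain two results.
\begin{itemize}
\item After $\Ot(d^{10/3})$ evaluations, stationary transitions of Ideal Slice Sampling can be simulated to high accuracy, at $\Ot(d^{7/3})$ evaluations each (Theorem~\ref{thm:ideal}). In the comparison of Dirichlet forms the multiplicative loss is then exactly $1$, with an arbitrarily small additive error.
\item The target can be sampled, and integrated to constant relative error, with $\Ot(d^{10/3})$ evaluations in total (Theorem~\ref{thm:sample}). No isoperimetric inequality for $\pi$ and no spectral gap for the ideal sampler are needed.
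\end{itemize}

The slices are never fully rounded. We tolerate a few directions whose variance, relative to the preconditioner, is as large as a parameter $\lambda$. Three facts make this affordable. First, reflective dynamics produces a nearly independent sample at cost $\Ot(d^2\sqrt\lambda)$. Second, a long direction can be detected at cost $\Ot(d^3/\lambda)$ from time averages of a diffusive chain, because averaging suppresses the short directions. Third, multiplying the volume of a convex body by $2^k$ substantially lengthens at most $k+1$ directions, so expensive corrections are rarely needed. The two costs balance at $\lambda=d^{2/3}$.

\emph{Outline:} Section~\ref{sec:prelim} collects notation and geometric facts, and Section~\ref{sec:main} states the results. The on-slice kernel is analysed in Section~\ref{sec:kernel} and the preconditioners are constructed in Section~\ref{sec:ladder}. Section~\ref{sec:proofs} completes the proofs and Section~\ref{sec:examples} gives examples. Two auxiliary lemmas are proved in the appendices.

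\subsection{Related work}

Comparisons between hybrid and ideal samplers appear in \cite{LR,QJW,PRSW}, and spectral gaps of the ideal sampler in \cite{NRS}. Campbell \cite{Campbell} tunes a scalar width as a function of the level. The cost of learning a single global preconditioner is studied in \cite{HMN}. Kook and Vempala \cite{KV26} bound the spectral gap of Hit-and-Run on a body containing a unit ball. For covariance of norm $\lambda$, their bound gives relaxation time $\Ot(d^2\lambda)$.

Rounding and volume computation were long known at cost $\Ot(d^{7/2})$ \cite{JLLV}, a bound extended to log-concave functions in \cite{KV25}. Liu, Peng, Stepin and Tang \cite{LPST} recently gave an $\Ot(d^3)$ algorithm for isotropic rounding, with a matching lower bound. Together with \cite{CV}, this gives cubic volume computation. Isoperimetric arguments extend only a limited distance beyond log-concavity \cite{CDV}. Reconstructing a target from the volumes of its slices is the principle of nested sampling \cite{Skilling}, and was proposed for quasi-concave densities in \cite{FJ}. For our class, the best bound that we can extract from these works is the $\Ot(d^4)$ mentioned above.

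Several ideas are borrowed. Our on-slice dynamics is a version of Neal's reflective slice sampler \cite[Section~7]{Neal}. Square-root acceleration in $\mathrm L^2$ for exact reflected dynamics is established in \cite{EL}. Pairing the velocity with an optimal transport displacement is an idea that we know from Lu's entropy estimate for kinetic Langevin dynamics \cite{Lu}. Appendix~\ref{app:transport} adapts the conservation of entropy along stochastic localization \cite{CE}. Normals are obtained from membership tests in the manner of \cite{LSV}. The spacing of our annealing schedule is related to \cite{Huber}.

\section{Preliminaries}\label{sec:prelim}

Throughout, $d\ge2$, $\rho\ge2$ and $\delta,\varepsilon\in(0,1/2]$. Where no relative accuracy is requested, we take $\varepsilon=1/2$. The letter $C$ denotes universal constants that may change from line to line. We put
\[
\ell:=\big\lceil C_0\log\big(d\rho/(\delta\varepsilon)\big)\big\rceil
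\]
for a large universal $C_0$, and $\Ot$ hides a universal power of $\ell$. We count oracle calls. The algorithms also use exact real arithmetic and standard random variables.

The Dirichlet form of a $\mu$-reversible kernel $P$ is
\[
\calE_\mu(P,f):=\frac12\iint (f(x)-f(y))^2P(x,\mathrm dy)\mu(\mathrm dx).
\]
We call $P$ \emph{positive} if it is positive semidefinite on $\mathrm L^2(\mu)$. We write $\|f\|_{\rm osc}$ for the essential oscillation, $I(\cdot\,;\cdot)$ for mutual information, and $\mathcal W_2$ for the quadratic Wasserstein distance. With $m(t):=\vol\sfG(t)$, the ideal and hybrid kernels are
\[
U(x,\cdot)=\frac1{\varpi(x)}\int_0^{\varpi(x)}\nu_t\,\mathrm dt,
\qquad
H(x,\cdot)=\frac1{\varpi(x)}\int_0^{\varpi(x)}H_t(x,\cdot)\,\mathrm dt .
\]

\subsection{Convex bodies and their covariances}

Let $\calC$ be the class of convex sets $K$ with $B(0,1)\subseteq K\subseteq B(0,\rho)$. We write $\mu_K$ for the uniform distribution on $K$, $\Sigma_K$ for its covariance, and $N_K(x):=\inf\{r>0:x\in rK\}$ for the gauge. Bisection evaluates the gauge to accuracy $e^{-C\ell}$ with $O(\ell)$ membership tests.

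A positive definite matrix $A$ is \emph{inscribed} in $K$ if the closure of $K$ contains a translate of $A^{1/2}B(0,1)$. Comparing support functions shows that
\begin{equation}\label{eq:sum}
A_1,\dots,A_n\text{ inscribed in }K\quad\Longrightarrow\quad n^{-2}(A_1+\dots+A_n)\text{ inscribed in }K .
\end{equation}

We use the following known results. \emph{Isotropic} means centred with covariance $\Id$.
\begin{itemize}
\item[(F1)] If $\mu_K$ is isotropic, then $B(0,1)\subseteq K\subseteq B(0,d+1)$ \cite[Theorem~4.1]{KLS}. In particular, $\Sigma_K$ is always inscribed in $K$.
\item[(F2)] An isotropic log-concave law on $\R^d$ has Poincar\'e constant at most $C\log d$ \cite{Klartag}.
\item[(F3)] An isotropic log-concave density on $\R^n$ is bounded by $C^n$ \cite{KLslicing}.
\item[(F4)] Let $X$ be isotropic and log-concave, and let $Y_t=tX+B_t$ with an independent Brownian motion $B$. For $t\le T\le1/(C\log^2d)$, we have $\PP(\|\Cov(X\mid Y_t)\|_{\rm op}\ge2)\le e^{-1/(CT)}$. See \cite{KLpolylog} combined with (F2), or \cite{KLnotes}.
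\item[(F5)] A $t$-strongly log-concave law $\mu$ has covariance at most $t^{-1}\Id$, and $\mathcal W_2^2(\cdot,\mu)\le2t^{-1}\KL(\cdot\,\|\,\mu)$. These are the Brascamp--Lieb and Talagrand inequalities \cite{Villani}.
\item[(F6)] Take $n$ independent copies of a positive semidefinite $d\times d$ random matrix with mean $\Id$ and norm at most $R$. Their average lies between $\Id/2$ and $2\,\Id$ with probability at least $1-2d\,e^{-n/(8R)}$ \cite{Tropp}.
\end{itemize}
We also use Borell's inequality $\E\zeta^4\le C(\E|\zeta|)^4$ for real log-concave variables $\zeta$.

\begin{lemma}\label{lem:rank}
Let $K'\subseteq K$ be convex bodies with $\vol K\le2^k\vol K'$. Then $\Sigma_K\preceq C4^k\Sigma_{K'}$, and at most $k+1$ eigenvalues of $\Sigma_{K'}^{-1}\Sigma_K$ exceed $C$.
\end{lemma}

\begin{proof}
We may assume that $\mu_K$ is isotropic. Suppose that $\Sigma_{K'}\preceq r^2\Id$ on an $n$-dimensional subspace. The marginal of $\mu_{K'}$ on this subspace gives mass at least $1/2$ to a ball of radius $r\sqrt{2n}$, whose volume is at most $(Cr)^n$. Since $\mu_{K'}\le2^k\mu_K$, (F3) gives $1/2\le2^k(C'r)^n$. The case $n=1$ proves the first claim, and $r=1/(2C')$ proves the second.
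\end{proof}

\section{Slice sampling with on-slice preconditioning}\label{sec:main}

\begin{assumption}\label{ass}
The slices of $\varpi$ are convex, and $\mathbf 1_{B(0,1)}\le\varpi\le\mathbf 1_{B(0,\rho)}$. The algorithm is given $d$, $\rho$ and an oracle for $\varpi$.
\end{assumption}

\begin{remark}\label{rem:trunc}
Let $\varpi_0$ be integrable with convex slices, and suppose that $\varpi_0\ge t_0$ on a known ball $B(x_0,r)$. After translation and scaling, $\min\{\varpi_0/t_0,1\}\mathbf 1_{B(x_0,R)}$ satisfies Assumption~\ref{ass} with $\rho=R/r$. Suppose also that $t_0\ge(1-\delta)\sup\varpi_0$ and that the complement of $B(x_0,R)$ has probability at most $\delta$. Then the truncation changes the target by at most $2\delta$ in total variation. Some knowledge of the mode is necessary, since evaluations cannot efficiently locate a narrow spike on a plateau.
\end{remark}

The first theorem trades the cost of learning against the cost of a transition.

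\begin{theorem}\label{thm:ideal}
Let Assumption~\ref{ass} hold and let $1\le\lambda\le d^{2/3}$. There is an algorithm that uses $\Ot(d^4/\lambda)$ expected evaluations and, with probability at least $1-\delta$, returns reversible and positive on-slice kernels $(H_t)$ such that
\begin{equation}\label{eq:main}
\int\|H(x,\cdot)-U(x,\cdot)\|_{\TV}\,\pi(\mathrm dx)\le\delta ,
\end{equation}
and such that a transition of $H$ started from $\pi$ uses $\Ot(d^2\sqrt\lambda)$ expected evaluations. For $\lambda=d^{2/3}$ the two costs are $\Ot(d^{10/3})$ and $\Ot(d^{7/3})$.
\end{theorem}

\begin{corollary}
On the success event of Theorem~\ref{thm:ideal}, every bounded $f$ satisfies
\[
\calE_\pi(H,f)\le\calE_\pi(U,f)\le\calE_\pi(H,f)+\delta\|f\|_{\rm osc}^2 .
\]
For an initial distribution bounded by $M\pi$, the laws of the first $n$ steps of the two chains differ by at most $nM\delta$ in total variation.
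\end{corollary}

\begin{proof}
The first inequality is the domination result for positive on-slice kernels in \cite[Section~3.1]{PRSW}. The second follows from \eqref{eq:main}. For the last claim, couple the chains step by step, and note that every marginal of the ideal chain is bounded by $M\pi$.
\end{proof}

The ideal sampler can itself be exponentially slow under Assumption~\ref{ass}; see Example~\ref{ex:spike}. Our second theorem covers such targets as well.

\begin{theorem}\label{thm:sample}
Let Assumption~\ref{ass} hold.
\begin{enumerate}
\item A point whose law is within total variation distance $\delta$ of $\pi$ can be generated with $\Ot(d^{10/3})$ expected evaluations.
\item An estimate $\hat c$ with $\PP(|\hat c-c|>\varepsilon c)\le\delta$ can be computed with
\[
\Ot\big(d^{10/3}\varepsilon^{-4/3}+d^3\varepsilon^{-2}\big)
\]
expected evaluations.
\end{enumerate}
\end{theorem}

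Both counts include all preprocessing, and neither requires a warm start.

\section{A reflective on-slice kernel}\label{sec:kernel}

Our preconditioners are learned from earlier samples. Mixing from a warm start is therefore not enough: the output of the on-slice kernel must also be nearly independent of its input.

\begin{proposition}\label{prop:kernel}
Let $K\in\calC$, and let $A$ be inscribed in $K$ with $\Sigma_K\preceq sA$, where $1\le s\le e^\ell$. Given $A$, $s$ and a membership oracle, one can implement a $\mu_K$-reversible positive kernel $H_K$ with
\[
\int\|H_K(x,\cdot)-\mu_K\|_{\TV}\,\mu_K(\mathrm dx)\le e^{-\ell}.
\]
A transition started from $\mu_K$ uses $\Ot(d^2\sqrt s)$ expected membership tests.
\end{proposition}

\subsection{Construction}

Change variables linearly so that $A=\Id$. Then $K$ contains a unit ball, so its surface area is at most $d\vol K$. By (F1) and $K\in\calC$, we have $B(0,1/D)\subseteq K\subseteq B(0,D)$ for some $D\le e^{2\ell}$. Set
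\[
\sigma:=e^{-C_1\ell},\qquad\eta:=\sigma^5,\qquad\tau:=C_2\sqrt s\,\log(1/\sigma),
\]
where $C_2$ and then $C_1$ are large universal constants. We write $\err$ for any nonnegative quantity bounded by $e^{C\ell}\sigma^{1/C}$, with $C$ independent of $C_1$.

Let $\widetilde N$ be a deterministic approximation of $N_K$ with error at most $\sigma^2$. Let $n(x)$ be the unit vector in the direction of $(\widetilde N(x+\sigma e_i)-\widetilde N(x))_{i\le d}$, or $e_1$ if that vector vanishes. For a velocity $p$, put $p^\circ:=p-2\langle p,n(x)\rangle n(x)$. Define a map on $K\times\R^d$ by
\[
\mathsf T(x,p):=
\begin{cases}
(x+\eta p,\,p)&\text{if }x+\eta p\in K,\\
(x,\,p^\circ)&\text{if }x+\eta p\notin K\text{ and }x-\eta p^\circ\notin K,\\
(x,\,-p)&\text{otherwise.}
\end{cases}
\]
The last two cases are \emph{collisions}, and the second is a \emph{reflection}.

Let $\gamma:=\mathcal N(0,\Id)$. The kernel $\mathsf B$ draws $p\sim\gamma$ and an independent integer $M$ with $\PP(M=j)=(1-a)a^j$, $j\ge0$, where $a:=\tau/(\tau+\eta)$. It returns the position component of $\mathsf T^M(x,p)$.

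Partition $\R^d$ into cubes of side $\sigma$, and let $Q(x)$ be the cube containing $x$. The kernel $\mathsf R$ proposes a uniform point of $Q(x)$ and accepts it if it lies in $K$. We define
\[
H_K:=(\mathsf R\mathsf B)^{k}\mathsf R,\qquad k:=2\lceil\log(1/\sigma)\rceil .
\]

The analysis uses two lemmas, proved in the appendices. The first says that the approximate normals are adequate.

\begin{lemma}\label{lem:collision}
Under $\mu_K\otimes\gamma$, a collision has probability at most $\eta d$. There is an event $\mathcal B$ with $\E[(1+|p|)^3\mathbf 1_{\mathcal B}]\le\eta\err$ such that the following holds outside $\mathcal B$. We have $|p|\le d\log(1/\sigma)$, and every collision is a reflection with
\[
\langle p,n(x)\rangle\ge-\err,\qquad\sup_{y\in K}\langle n(x),y-x\rangle\le\err .
\]
\end{lemma}

The second is a Talagrand inequality that holds on average over conditional laws.

\begin{lemma}\label{lem:transport}
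Let $X$ be isotropic and log-concave in $\R^d$ with $|X|\le D'$, and let $W$ take finitely many values. For $L\ge C\log(dD')$,
\[
\E\,\mathcal W_2^2\big(\law(X\mid W),\law(X)\big)\le CL^2I(W;X)+e^{-L}.
\]
\end{lemma}

\subsection{Proof of Proposition~\ref{prop:kernel}}

\emph{Step 1: reversibility and cost.} Let $\mathsf F(x,p)=(x,-p)$. The map $\mathsf F\mathsf T$ preserves each of the three regions in the definition of $\mathsf T$. On each it is an involution that preserves volume and $|p|$. Hence $\mathsf T$ preserves $\mu_K\otimes\gamma$, every $\mathsf F\mathsf T^j$ is an involution, and $\mathsf B$ is reversible. On each cube, $\mathsf R$ is a mixture of an orthogonal projection and the identity. Therefore $H_K=(\mathsf R\mathsf B)^{k/2}\mathsf R(\mathsf B\mathsf R)^{k/2}$ is reversible and positive.

Since $\E M=\tau/\eta$, a stationary transition of $\mathsf B$ has at most $\tau d$ collisions in expectation. By convexity, bisection finds the next collision with $O(\log(M+2))$ tests. Each normal costs $O(d\ell)$ tests. This gives the stated cost.

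\emph{Step 2: contraction of information.} Let $X\sim\mu_K$ be jointly distributed with a finite-valued $W$. With fresh $p$ and $M$, put $(X',p')=\mathsf T^M(X,p)$. We claim that
\begin{equation}\label{eq:contract}
I(W;Q(X'))\le\tfrac67\,I(W;X)+\err .
\end{equation}

Let $Z$ be independent of everything else. Its coordinates are independent, with a fixed smooth, even, log-concave density supported on $[-1,1]$. Put $\bar X:=X'+\sigma^2Z$, and let $r_W$ be the density of $\bar X$ given $W$. Define
\[
\mathcal H_x:=\E\log\big(r_W(\bar X)\vol K\big),\qquad
\mathcal H_p:=\E\KL\big(\law(p'\mid W,\bar X)\,\|\,\gamma\big).
\]
Relative entropy with respect to $\mu_K\otimes\gamma$ is convex and is preserved by $\mathsf T$. Adding $\sigma^2Z$ can only increase differential entropy. Moreover, $\bar X\in(1+\err)K$. Writing $\bar I:=I(W;\bar X)$, we obtain
\begin{equation}\label{eq:budget}
\mathcal H_x+\mathcal H_p\le I(W;X),\qquad\bar I\le\mathcal H_x+\err .
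\end{equation}

Given $W$, let $\nabla\phi$ be the Brenier map from $r_W$ to $\mu_K$. We take $\phi$ convex on all of $\R^d$, with gradient in the closure of $K$. Its Alexandrov Hessian satisfies $\det\nabla^2\phi=r_W\vol K$ almost everywhere with respect to $r_W$ \cite[Chapter~4]{Villani}. Put
\[
G(x):=\E_Z\nabla\phi(x+\sigma^2Z),\qquad\Psi(x,p):=\langle p,G(x)-x\rangle .
\]
The map $G$ takes values in the closure of $K$. Its first two derivatives are bounded by $e^{C\ell}\sigma^{-2}$ and $e^{C\ell}\sigma^{-4}$, uniformly in $W$. The singular part of the distributional Hessian of $\phi$ is positive semidefinite, so $\nabla G(x)\succeq\E_Z\nabla^2\phi(x+\sigma^2Z)$.

Given $W$, the laws $F_0$ of $(X,p)$ and $F$ of $(X',p')$ satisfy $F=(1-a)F_0+a\,\mathsf T_\#F$. Since $\E\Psi(X,p)=0$, it follows that
\begin{equation}\label{eq:resolvent}
\eta^{-1}\,\E\big[\Psi(\mathsf T(X',p'))-\Psi(X',p')\big]=\tau^{-1}\,\E\Psi(X',p').
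\end{equation}
Without a collision, the increment of $\Psi$ is $\eta\,p^\top(\nabla G-\Id)p$, up to an error $\eta\err|p|^3$. At a collision outside $\mathcal B$, it is $-2\langle p,n\rangle\langle n,G(x)-x\rangle\ge-\err$. At any collision its absolute value is at most $4D|p|$.

Unconditionally, $(X',p')\sim\mu_K\otimes\gamma$, so Lemma~\ref{lem:collision} applies. It also shows that collisions contribute only $\err$ to $\E|p'^\top(\nabla G-\Id)p'|$, because $\eta\sigma^{-2}=\sigma^3$. Hence \eqref{eq:resolvent} gives
\begin{equation}\label{eq:virial}
\E\,p'^\top\big(\nabla^2\phi(\bar X)-\Id\big)p'\le\tau^{-1}\,\E\langle p',\nabla\phi(\bar X)-\bar X\rangle+\err .
\end{equation}

Let $\Theta:=\E[p'p'^\top\mid W,\bar X]$. Gaussians maximize entropy for given moments, so
\[
\E[\tr\Theta-d-\log\det\Theta]\le2\mathcal H_p,\qquad\E\big|\E[p'\mid W,\bar X]\big|^2\le2\mathcal H_p .
\]
We also have $\tr(\Theta\nabla^2\phi)\ge d+\log\det\Theta+\log\det\nabla^2\phi$. The left side of \eqref{eq:virial} is therefore at least $\mathcal H_x-2\mathcal H_p$.

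The law of $\bar X$ is log-concave and lies within $\mathcal W_2$-distance $\err$ of $\mu_K$. By (F1), its covariance lies between $(d+1)^{-2}\Id$ and $2s\,\Id$. Apply Lemma~\ref{lem:transport} to its isotropic image, with $L=\log(1/\sigma)$. For large $C_2$ this gives $\E|\nabla\phi(\bar X)-\bar X|^2\le\tau^2\bar I+\err$. By \eqref{eq:budget}, \eqref{eq:virial} and Cauchy--Schwarz,
\[
\bar I\le2\mathcal H_p+\sqrt{2\mathcal H_p(\bar I+\err)}+\err\le3\mathcal H_p+\bar I/2+\err .
\]
Thus $\bar I\le6\mathcal H_p+\err\le6(I(W;X)-\bar I)+\err$, which gives $\bar I\le\frac67I(W;X)+\err$.

The cubes not contained in $K$ have total $\mu_K$-mass at most $\err$. Since $\sigma^2\ll\sigma$, it follows that $\PP(Q(X')\ne Q(\bar X))\le\err$. The logarithm of the number of cubes meeting $K$ is $O(d\log(1/\sigma))$. Fano's inequality now yields $I(W;Q(X'))\le\bar I+\err$, which proves \eqref{eq:contract}.

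\emph{Step 3: conclusion.} Start from $X_0\sim\mu_K$, and replace $\mathsf R$ by exact uniform sampling from $Q(x)\cap K$. This changes the trajectory with probability at most $\err$. The output now depends on $X_0$ only through $W:=Q(X_0)$. After each resampling, the information about $W$ in the position equals that in its cube. Initially it is $O(d\log(1/\sigma))$, so by \eqref{eq:contract} it is at most $\err$ after $k$ rounds. Pinsker's inequality and a large choice of $C_1$ finish the proof. \qed

\section{Preconditioning nested convex bodies}\label{sec:ladder}

From now on $\lambda\le d^{2/3}$ is a power of two. This restriction only changes constants.

\paragraph{Accounting for errors.} With each body we store a \emph{seed}: a uniform point that is used only as a starting state in Proposition~\ref{prop:kernel}. It is used on that body, or on a larger body of at most twice the volume. Consider the idealized algorithm in which every such call returns an independent, exactly uniform point. In that algorithm, the seed of a body is conditionally uniform given all the matrices and bodies selected. Each real call can therefore be coupled to its idealization, with failure probability at most $2e^{-\ell}$. Its expected cost is at most twice the stationary cost. We accordingly treat these draws as exact and independent.

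All other subroutines also fail with probability $O(e^{-\ell})$. Before the first failure, the number of calls is polynomial in $d$, $\ell$ and $1/\varepsilon$. The total failure probability is thus at most $\delta/10$. Our cost bounds refer to the expected cost up to and including the first failing call. If $B$ is such a bound, we abort after $10B/\delta$ evaluations. This adds at most $\delta/10$ to the failure probability, and makes the unconditional expected cost at most $2B$.

\subsection{Detecting long directions by time averages}

\begin{lemma}\label{lem:batch}
Let the convex body $K$ contain a unit ball, write $\Sigma=\Sigma_K$, and let $1\le b\le d$. There is an average $\bar X$ of $\mu_K$-distributed points whose covariance $\Gamma$ satisfies
\[
\Gamma\preceq\Sigma\preceq2\Gamma+4b\,\Id,\qquad\tr(\Sigma^{-1}\Gamma)\le C(1+\ell^4\tr\Sigma)/b .
\]
Given one uniform point, $\bar X$ can be simulated with failure probability at most $e^{-\ell}$, using $\Ot(d^2b)$ expected membership tests.
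\end{lemma}

\begin{proof}
We use the In-and-Out chain \cite{KVZ} with step size $h=1/(C_3d^2\ell)$. From $X$ it draws $Y=X+\sqrt hZ$ with $Z\sim\gamma$, and then draws from $\mathcal N(Y,h\Id)$ conditioned on $K$. Its kernel $P$ is reversible and positive, and $\calE(P,f)=\E\Var(f(X)\mid Y)$. Let $\bar X$ be the average of the stationary states $X_0,\dots,X_{n-1}$, where $n=\lceil b/h\rceil$.

\emph{Cost.} We implement the conditioning by rejection, with at most $M=e^{5\ell}$ trials. If $q(y)$ is the acceptance probability, then $Y$ has density $q/\vol K$. We have $q(y)\le e^{-\mathrm{dist}(y,K)^2/(2h)}$ and $\vol(K+B(0,r))\le e^{dr}\vol K$. For large $C_3$, these bounds give $\PP(\mathrm{dist}(Y,K)>1/d)\le1/M$. Splitting according to this event shows that a step needs at most $e+1$ trials in expectation, and fails with probability at most $(e+1)/M$.

\emph{Matrix inequalities.} Jensen's inequality gives $\Gamma\preceq\Sigma$. For $f=\langle u,\cdot\rangle$ and $j<n$, the spectral theorem and (F5) give
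\[
\E\langle u,X_j-X_0\rangle^2\le2j\,\calE(P,f)\le2b|u|^2 .
\]
The same bound holds for $\bar X-X_0$, and hence $\Sigma\preceq2\Gamma+4b\,\Id$.

\emph{Trace inequality.} Let $y=\Sigma^{-1/2}(x-\E X)$. Let $S_t$ be the Neumann heat semigroup on the image of $K$ in these coordinates. On a convex domain, $S_t$ does not increase Lipschitz constants, as one sees by synchronously coupling reflected Brownian motions \cite{Tanaka}. The Jacobian of $S_ty$ therefore has operator norm at most $1$. By (F2), its Hilbert--Schmidt norm has $\mathrm L^2$-norm at most $\sqrt d\,e^{-t/(C\log d)}$.

Integrating the smaller of these bounds shows that $g:=\int_0^\infty S_ty\,\mathrm dt$ satisfies $\E\|\nabla_yg\|_{\rm op}^2\le C\ell^4$. Each $g_i$ solves the Neumann problem $-\Delta g_i=y_i$. For smooth $\psi$, the fields $v_i:=\Sigma^{1/2}\nabla_yg_i$ thus satisfy
\begin{equation}\label{eq:stein}
\E[y_i\psi(X)]=\E\langle v_i,\nabla\psi(X)\rangle,\qquad\sum_i\|v_i\|_2^2\le C\ell^4\tr\Sigma .
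\end{equation}

For bounded $f$, put $\psi(Y):=\E[f(X)\mid Y]$. Then $\nabla\psi=h^{-1}\Cov(X,f(X)\mid Y)$, so (F5) gives $\E|\nabla\psi(Y)|^2\le\calE(P,f)/h$. Write $f(X)=(f(X)-\psi(Y))+\psi(Y)$, and apply \eqref{eq:stein} for fixed $Z$. This gives
\[
|\langle y_i,f\rangle|\le\big(1+h^{-1/2}\|v_i\|_2\big)\,\calE(P,f)^{1/2}.
\]
Take $f=\sum_{j<n}P^jy_i$. By positivity, $\calE(P,f)\le\langle y_i,f\rangle$, and the time average of $y_i$ has variance at most $2\langle y_i,f\rangle/n$. This variance is therefore at most $4(h+\|v_i\|_2^2)/b$. Summing over $i$ and using $dh\le1$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:refresh}
Let $1\le s\le\lambda$ and $L=C\ell^3$. Suppose that $A$ is inscribed in $K\in\calC$, and that the eigenvalues $\beta_1\ge\dots\ge\beta_d$ of $A^{-1}\Sigma_K$ satisfy
\begin{equation}\label{eq:profile}
\beta_1\le Ls,\qquad\beta_i\le L\max\{1,\lambda/i\}\quad(1\le i\le d).
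\end{equation}
Given $A$ and a seed, $\Ot(d^3/s)$ expected membership tests produce a matrix $A^+$ such that, with failure probability at most $e^{-\ell}$, $A^+$ is inscribed in $K$ and $\Sigma_K\preceq144\,sA^+$.
\end{lemma}

\begin{proof}
Change variables so that $A=\Id$, and apply Lemma~\ref{lem:batch} with $b=\sqrt s$. Work in an eigenbasis of $\Sigma=\Sigma_K$ and separate the eigenvalues above $L$. This gives
\[
\tr\Gamma\le L\tr(\Sigma^{-1}\Gamma)+\sum_{\beta_i>L}\beta_i
\le CL^2\ell^5d/\sqrt s+CL\ell\lambda\le CL^2\ell^5d/\sqrt s .
\]
The last step uses $\lambda\sqrt s\le d$. Let $R$ be a large constant multiple of the last expression.

For two independent time averages, put $V=(\bar X-\bar X')/\sqrt2$. Replace $V$ by $0$ if $|V|^2>R$, and let $\Gamma':=\E VV^\top$. Before the truncation, the inequalities of Jensen and Borell give $\E\langle u,V\rangle^4\le C(u^\top\Sigma u)^2$. Truncation has probability at most $\tr\Gamma/R$. By Cauchy--Schwarz and the choice of $R$, we get $\Gamma-\Sigma/4\preceq\Gamma'\preceq\Gamma$. Lemma~\ref{lem:batch} then yields
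\[
(\Sigma+s\Id)/9\preceq\Gamma'+s\Id\preceq\Sigma+s\Id .
\]

Let $S$ be the average of $\lceil C\ell(1+R/s)\rceil$ independent copies of $VV^\top+s\Id$. After normalization by their mean, these matrices have norm at most $1+R/s$. By (F6), except with probability $e^{-\ell}$,
\[
(\Sigma+s\Id)/18\preceq S\preceq2(\Sigma+s\Id).
\]
Put $A^+:=S/(8s)$. Then $\Sigma\preceq144\,sA^+$. Also $A^+\preceq(\Sigma+\Id)/4$, which is inscribed by (F1) and \eqref{eq:sum}.

We used $\Ot(d/s^{3/2})$ time averages. Each costs $\Ot(d^2\sqrt s)$, including its independent starting point from Proposition~\ref{prop:kernel}.
\end{proof}

\subsection{Ladders}

A \emph{ladder} is a sequence $K_0\subseteq K_1\subseteq\dots\subseteq K_n$ in $\calC$ with $\vol K_i\le2\vol K_{i-1}$. Its members, the \emph{rungs}, may be chosen adaptively. Let $\mathcal D:=\{1,2,4,\dots,\lambda\}$.

\begin{definition}
A \emph{record of lag $j$} for $K$ consists of a seed and matrices $(A_k)_{k\in\mathcal D}$ inscribed in $K$. For each $k$ there must be a convex body $K'\subseteq K$ with
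\[
\vol K\le2^{jk}\vol K',\qquad\Sigma_{K'}\preceq144(\lambda/k)A_k ,
\]
where $K'=K$ if $k=1$. The \emph{preconditioner} of the record is $A:=|\mathcal D|^{-2}\sum_kA_k$.
\end{definition}

The preconditioner is inscribed by \eqref{eq:sum}, and $\Sigma_K\preceq144\,\ell^2\lambda A$. A record therefore provides independent uniform points at cost $\Ot(d^2\sqrt\lambda)$ each. The unit ball has a record of lag $0$, with $A_k=\Id$.

\begin{proposition}\label{prop:ladder}
Given a record of lag $j\le\ell-1$ for $K_0$, records of lag $j+1$ for the rungs $K_1,\dots,K_n$ of a ladder can be computed successively, using $\Ot(nd^3/\lambda)$ expected membership tests in total.
\end{proposition}

\begin{proof}
At rung $i$, go through those $k\in\mathcal D$ that divide $i$, in increasing order. Replace $A_k$ by the output of Lemma~\ref{lem:refresh} with $s=\lambda/k$, recomputing $A$ after each replacement. Finally, draw a new seed.

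We check \eqref{eq:profile}. At any moment, either $A_k$ was replaced at most $k$ rungs earlier, or it is inherited from $K_0$ and $i\le k$. Its associated body $K'$ thus satisfies $\vol K_i\le2^{(j+1)k}\vol K'$. For $k=1$ the volume ratio is at most $2$. All the matrices stay inscribed, because the bodies increase.

By Lemma~\ref{lem:rank} and the min--max principle, no eigenvalue of $A^{-1}\Sigma_{K_i}$ exceeds $C\ell^2\lambda$, and at most $\ell k+1$ exceed $C\ell^2\lambda/k$. For an index $r>\ell+1$, use the largest $k\in\mathcal D$ with $\ell k+1<r$. For smaller $r$, use the bound on the top eigenvalue. In both cases $\beta_r\le C\ell^3\max\{1,\lambda/r\}$.

For $k=1$ this includes the condition $\beta_1\le Ls$. For $k>1$ that condition holds because $A_{k/2}$ has just been replaced on the same rung.

The total cost is $\sum_{k\in\mathcal D}\lfloor n/k\rfloor\,\Ot(d^3k/\lambda)+\Ot(nd^2\sqrt\lambda)$. This is $\Ot(nd^3/\lambda)$, since $\lambda^{3/2}\le d$.
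\end{proof}

\section{Proofs of Theorems~\ref{thm:ideal} and~\ref{thm:sample}}\label{sec:proofs}

The volume of $\sfG(t)$ can jump by an exponential factor, so the slices themselves need not form a ladder. We connect them by interpolating their gauges. The interpolation also gives an estimator of the volume ratio with bounded relative moments.

\subsection{Bridges}

\begin{proposition}\label{prop:bridge}
Let $K\subseteq K'$ belong to $\calC$, and put $v:=\vol K'/\vol K$. Given a record for $K$ of lag at most $\ell-1$, one can construct a ladder from $K$ to $K'$, called a \emph{bridge}, with at most $C\ell^4(\ell+\log v)$ rungs. The bridge and its records are obtained within the cost bound of Proposition~\ref{prop:ladder}. Given the bridge, one fresh uniform point per rung yields a variable $\Omega>0$ with
\[
\E\Omega=v,\qquad\E\Omega^\ell\le2^{1/\ell}v^\ell .
\]
\end{proposition}

\begin{proof}
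We first assume exact gauge evaluations, and remove this assumption in Remark~\ref{rem:precision}. Put
\[
N_\theta:=(1-\theta)N_K+\theta N_{K'},\qquad g:=N_K-N_{K'},\qquad\varphi(\theta):=\log\int e^{-N_\theta(x)}\,\mathrm dx .
\]
For $\theta\in[0,1]$, the sets $K_\theta:=\{N_\theta\le1\}$ increase and belong to $\calC$, and $\varphi(\theta)=\log(d!\vol K_\theta)$. Multiplying a uniform point of $K_\theta$ by an independent $\mathrm{Gamma}(d+1,1)$ variable gives a point $Z_\theta$ with density proportional to $e^{-N_\theta}$. We have
\[
\varphi'(\theta)=\E g(Z_\theta)\ge0,\qquad\varphi''(\theta)=\Var g(Z_\theta).
\]

These formulas extend to $\mathcal J:=[0,1+1/(2d\rho)]$. Indeed, $0\le g\le\rho N_{K'}\le2\rho N_\theta$ there. By homogeneity, $N_\theta(Z_\theta)\sim\mathrm{Gamma}(d,1)$. Hence
\begin{equation}\label{eq:crude}
\varphi'\le2d\rho,\qquad\varphi''\le8(d\rho)^2\qquad\text{on }\mathcal J .
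\end{equation}

For $0<\theta<1$, consider the log-concave density in $(x,t_0,t_1)$ proportional to
\[
e^{-(1-\theta)t_0-\theta t_1}\,\mathbf 1\{t_0\ge N_K(x),\ t_1\ge N_{K'}(x)\}.
\]
Under it, $t_0-t_1$ has the law of $g(Z_\theta)+E_0/(1-\theta)-E_1/\theta$, with independent standard exponentials $E_0,E_1$. This variable is log-concave, and its variance is at least $\varphi''$. Define
\[
u(\theta):=\varphi'(\theta)+\min\Big\{d\rho,\ \frac1\theta+\frac1{|1-\theta|}\Big\}.
\]
Borell's inequality and \eqref{eq:crude} give $\varphi''\le Cu^2$ on $\mathcal J$. It follows that $|u'|\le Cu^2$ almost everywhere, so $1/u$ is $C$-Lipschitz.

Let $\alpha:=1/(C_4\ell^4)$, with $C_4$ large, and $\theta_0:=0$. At $\theta_i$, a median of means of $O(\ell)$ samples estimates $\varphi'(\theta_i)$ within $u(\theta_i)/2$, except with probability $e^{-\ell}$. This gives a number $\hat u_i\in[u(\theta_i),3u(\theta_i)]$. Set
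\[
\theta_{i+1}:=\min\{1,\theta_i+\alpha/\hat u_i\},\qquad\Delta_i:=\theta_{i+1}-\theta_i .
\]
The interval $\mathcal J_i:=[\theta_i,\theta_i+\ell\Delta_i]$ lies in $\mathcal J$, and on it $u$ is within a factor $2$ of $u(\theta_i)$.

Thus $\varphi(\theta_{i+1})-\varphi(\theta_i)\le2\alpha$, so the $K_{\theta_i}$ form a ladder. Every step but the last contributes at least $\alpha/6$ to $\int_0^1u\le\log v+C\ell$. This bounds the number of rungs.

With fresh samples, put $w_i:=\exp(\Delta_ig(Z_{\theta_i}))$ and $\Omega:=\prod_iw_i$. The expectations telescope to $\E\Omega=v$. By convexity of $\varphi$,
\[
\log\frac{\E w_i^\ell}{(\E w_i)^\ell}
\le\varphi(\theta_i+\ell\Delta_i)-\varphi(\theta_i)-\ell\Delta_i\varphi'(\theta_i)
\le2\ell\alpha\int_{\mathcal J_i}\frac{\varphi''}{u}.
\]
If $\theta\in\mathcal J_i$, then $\theta-\theta_i\le2\ell\alpha/u(\theta)$. Unless $i$ is the last index, we also have $\Delta_i\ge\alpha/(6u(\theta))$. Each point therefore lies in at most $C\ell$ of the intervals. Since $u\ge1+\varphi'$, summing over $i$ gives
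\[
\log\frac{\E\Omega^\ell}{v^\ell}\le C\ell^2\alpha\int_{\mathcal J}\frac{\varphi''}{1+\varphi'}
\le C\ell^2\alpha\log(1+2d\rho)\le\frac{\log2}{\ell}.\qedhere
\]
\end{proof}

\begin{remark}\label{rem:precision}
We test membership in $K_\theta$ by evaluating the two gauges to an accuracy $\zeta$. An error requires $|N_\theta-1|\le\zeta$. In a stationary run of either chain, every state and every proposed point has density at most $1/\vol K_\theta$. This includes $x+\eta p$ and $x-\eta p^\circ$. Each such point therefore causes an error with probability $O(d\zeta)$. The remaining points tested during a flight lie beyond its first exterior point, and by convexity they have larger gauge.

The expected number of states and proposals in one call is at most $e^{C\ell}$. Hence $\zeta=e^{-C'\ell}$ keeps the error probability below $e^{-\ell}$, at a cost of $O(\ell)$ evaluations per test. Evaluating $g$ to the same accuracy changes every product of weights below by a factor $1+O(e^{-\ell})$, which is within our error allowances. Membership in an actual slice is decided exactly by one evaluation.
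\end{remark}

\subsection{Proof of Theorem~\ref{thm:ideal}}

Let $\xi:=\delta/(10d\log_2\rho)$ and $t_i:=(1+\xi)^{-i}$. Let $i_*$ be the first index with $t_{i_*}\le\xi\rho^{-d}$, so that $\log i_*=O(\ell)$. Put $G_0:=B(0,1)$ and $G_i:=\sfG(t_i)$ for $i\ge1$.

We grow a single main ladder from $G_0$ by concatenating bridges. The rung counter of Proposition~\ref{prop:ladder} runs along this whole ladder, so its records have lag $1$.

Suppose that the main ladder has reached $G_i$, with $i<i_*$. To \emph{test} an index $j>i$, we start a separate bridge from $G_i$ to $G_j$. If it exceeds the number of rungs that Proposition~\ref{prop:bridge} allows for $v=2$, we abandon it and the test fails. Otherwise, a median of means of $O(\ell)$ copies of $\Omega$ estimates $v=\vol G_j/\vol G_i$ within a factor $2$. The test passes if the estimate is at most $4$. Passing implies $v\le8$, and failing implies $v\ge2$. A test costs $\Ot(d^3/\lambda)$.

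Declare that $i$ passes and that $i_*+1$ fails. With $O(\ell)$ tests, bisection finds an index $j\ge i$ that passes while $j+1$ fails. This does not require the outcomes to be monotone. Assign the preconditioner $A$ of $G_i$ to every level $t\in[t_j,t_i)$. If $j=i_*$, stop. Otherwise, extend the main ladder to $G_{j+1}$ and repeat, stopping if it has reached $G_{i_*}$.

Each extension at least doubles the volume, so there are at most $1+d\log_2\rho$ stages. The logarithms of the volume ratios along the main ladder sum to at most $d\log\rho$. The main ladder thus has $\Ot(d)$ rungs, and the total cost is $\Ot(d^4/\lambda)$.

At an assigned level we have $G_i\subseteq\sfG(t)\subseteq G_j$. Hence $A$ is inscribed in $\sfG(t)$, and Lemma~\ref{lem:rank} gives $\Sigma_{\sfG(t)}\preceq C\ell^2\lambda A$. Let $H_t$ be the kernel of Proposition~\ref{prop:kernel}. At all other levels, let $H_t$ be the identity.

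Under $\pi$, the level has density $m(t)/c$, and the position given the level has law $\nu_t$. Since $t\,m(t)\le c$, each skipped interval $[t_{j+1},t_j)$ has probability at most $\xi$. So does $(0,t_{i_*})$, because $m(t)\le\rho^dc$. The left side of \eqref{eq:main} is therefore at most $e^{-\ell}+(2+d\log_2\rho)\xi\le\delta$. The cost of a transition follows from Proposition~\ref{prop:kernel}. \qed

\subsection{Proof of Theorem~\ref{thm:sample}}

Let $J:=1+\lceil d\log_2\rho\rceil$. Put $G_0:=B(0,1)$, $G_J:=B(0,\rho)$, and $G_j:=\sfG(2^{-j})$ for $0<j<J$. The envelope $\bar\varpi:=\sum_{j=1}^J2^{1-j}\mathbf 1_{G_j}$ satisfies
\[
\varpi\le\bar\varpi\le4\varpi+2^{1-J}\mathbf 1_{G_J},\qquad\text{and so}\qquad\int\bar\varpi\le5c .
\]

For $j\ge1$, let $j^-$ be $j$ minus the largest power of two dividing $j$. In increasing order of $j$, build a bridge from $G_{j^-}$ to $G_j$, each as a separate ladder. Every $G_j$ is reached from $G_0$ through at most $1+\log_2J\le\ell$ bridges, so all lags are admissible.

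For each power of two, the corresponding intervals $(j^-,j]$ are disjoint. The logarithms of their volume ratios therefore sum to at most $d\log\rho$. Altogether there are $\Ot(d)$ rungs, which are built at cost $\Ot(d^4/\lambda)$. We condition on a successful construction.

A \emph{sweep} draws one independent estimator $\Omega$ for each bridge. Let $V_j$ be $\vol G_0$ times the product of the estimators on the path to $G_j$. By Proposition~\ref{prop:bridge},
\[
\E V_j=\vol G_j,\qquad\E V_j^\ell\le2(\vol G_j)^\ell .
\]
Put $S:=\sum_{j=1}^J2^{1-j}V_j$. Choose $j$ with probability $2^{1-j}V_j/S$, draw $X\sim\mu_{G_j}$, and set $w:=S\,\varpi(X)/\bar\varpi(X)$. For bounded $f$,
\begin{equation}\label{eq:weighted}
\E[wf(X)]=\int f\varpi,\qquad\E w^\ell\le\E S^\ell\le2(5c)^\ell ,
\end{equation}
where the last bound is Minkowski's inequality. A sweep costs $\Ot(d^3\sqrt\lambda)$.

By \eqref{eq:weighted}, $\E w=c$ and $\E w^2\le50c^2$. A median of means of $O(\ell/\varepsilon^2)$ sweeps therefore gives $\hat c$, at total cost
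\[
\Ot\big(d^4/\lambda+d^3\sqrt\lambda/\varepsilon^2\big).
\]
Taking for $\lambda$ the largest power of two not exceeding $\max\{1,(d\varepsilon^2)^{2/3}\}$ proves the second assertion.

For the first assertion, take $\lambda$ of order $d^{2/3}$ and compute $\bar c\in[c,2c]$ in the same way. Perform fresh sweeps, accepting $X$ with probability $\min\{1,w/(10\bar c)\}$. By \eqref{eq:weighted},
\[
\E(w-10\bar c)_+\le\frac{\E w^\ell}{(10c)^{\ell-1}}\le20c\,2^{-\ell}.
\]
Each sweep is thus accepted with probability at least $1/21$. The law of the accepted point is within total variation distance $20\cdot2^{-\ell}$ of $\pi$. Adding the errors accounted for in Section~\ref{sec:ladder} and Remark~\ref{rem:precision} completes the proof. \qed

\section{Examples}\label{sec:examples}

\begin{example}[Heavy tails and a degenerating conditioning profile]
For $0<k<d$, let $V(x)=\sum_{i\le k}x_i^2+\sum_{i>k}x_i^4$, the potential studied in \cite[Section~4.3]{PRSW}. Put $a:=k/2+(d-k)/4$, and consider the heavy-tailed variant
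\[
\varpi_0(x)=\big(1+V(Mx)\big)^{-a-1}.
\]
Here $M$ is an unknown matrix with singular values in a known interval $[1,\kappa]$. The slices are convex, and their condition numbers diverge at both ends of the range of levels.

The volume of $\{V\le v\}$ is proportional to $v^a$. Under the target, $V(MX)$ therefore has distribution function $(v/(1+v))^a$, so it exceeds $a/\delta$ with probability at most $\delta$. Moreover, $V(y)\ge|y|^2-d$ everywhere, and $V(y)\le|y|^2$ on the unit ball. Remark~\ref{rem:trunc} thus applies with $\rho\le C\kappa d/\delta$. Theorem~\ref{thm:sample} gives a sample with total variation error at most $3\delta$, using $d^{10/3}\operatorname{polylog}(d\kappa/\delta)$ expected evaluations.
\end{example}

\begin{example}[Spike and slab]\label{ex:spike}
Let $\varpi$ equal $1$ on $B(0,1)$, $2^{-d}$ on $B(0,2)\setminus B(0,1)$, and $0$ elsewhere. The unit ball has probability between $1/2$ and $2/3$, and $U$ leaves it with probability at most $2^{-d}$. Hence the spectral gap of $U$ is at most $3\cdot2^{-d}$. By the domination result of \cite{PRSW}, the same holds for every Hybrid Slice Sampler with positive on-slice kernels. Theorem~\ref{thm:sample} applies with $\rho=2$. It still applies when the two balls are replaced by unknown nested members of $\calC$.
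\end{example}

Two questions remain open. First, Theorem~\ref{thm:ideal} has an additive error, so it does not transfer a strict spectral gap from $U$ to $H$. Second, we do not show that the exponent $10/3$ is optimal. Indicator functions of members of $\calC$ satisfy Assumption~\ref{ass}, so integration contains volume computation as a special case. For $\varepsilon\le d^{-1/2}$, Theorem~\ref{thm:sample} matches the $\Ot(d^3/\varepsilon^2)$ bound that \cite{CV,LPST} give for that case. For constant $\varepsilon$, a factor $d^{1/3}$ separates the two.

\appendix

\section{Proof of Lemma~\ref{lem:transport}}\label{app:transport}

Write $I=I(W;X)$. The left side of the claimed inequality is at most $4D'^2$, so we may assume $I\le e^L$. Let $Y_t=tX+B_t$, with $B$ independent of $(W,X)$. Define
\[
a_t:=\E[X\mid Y_t],\qquad A_t:=\Cov(X\mid Y_t),\qquad u_t:=\E[X\mid Y_t,W]-a_t .
\]
By (F4), we can choose $T=1/(CL^2)\le1/4$ such that $\PP(\|A_t\|_{\rm op}\ge2)\le e^{-L^2}$ for all $t\le T$.

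The filtering equation reads $\mathrm da_t=A_t(\mathrm dY_t-a_t\,\mathrm dt)$. In the filtration generated by $W$ and $Y$, the process $Y$ has drift $a_t+u_t$, and $a_t+u_t$ is a martingale. Hence $u_t+\int_0^tA_ru_r\,\mathrm dr$ is a martingale. It follows that
\[
\|u_t\|_2\le\|u_T\|_2+\int_t^T\big(2\|u_r\|_2+2D'^3e^{-L^2/2}\big)\,\mathrm dr .
\]
Therefore $\sup_{t\le T}\|u_t\|_2\le2\|u_T\|_2+D'^3e^{-L^2/2}$.

Put $J:=I(W;X\mid Y_T)=I-I(W;Y_T)$. The law of $X$ given $Y_T$ is $T$-strongly log-concave, so (F5) gives
\begin{equation}\label{eq:post}
\|u_T\|_2^2\le\E\,\mathcal W_2^2\big(\law(X\mid Y_T,W),\law(X\mid Y_T)\big)\le2J/T .
\end{equation}
By Girsanov's theorem,
\[
I-J\le\frac12\int_0^T\|u_t\|_2^2\,\mathrm dt\le8J+\omega,\qquad\omega:=D'^6e^{-L^2}.
\]
Thus $I(W;Y_T)\le\frac89I+\omega$.

Draw $X_1$ from $\law(X\mid Y_T)$, conditionally independently of $(W,X)$. Then $X_1$ has the law of $X$. Data processing and \eqref{eq:post} give
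\[
I(W;X_1)\le\tfrac89I+\omega,\qquad\E\,\mathcal W_2^2\big(\law(X\mid W),\law(X_1\mid W)\big)\le2I/T .
\]
Iterating produces variables $X_j$ with $I_j:=I(W;X_j)\le(8/9)^jI+9\omega$. For $k=\lceil CL^2\rceil$ we have $I_k\le10\omega$. Pinsker's inequality then gives
\[
\E\,\mathcal W_2^2\big(\law(X_k\mid W),\law X\big)\le CD'^2\sqrt\omega .
\]
By the triangle inequality, the square root of the quantity to be bounded is at most
\[
\sum_{j<k}\sqrt{2I_j/T}+CD'\omega^{1/4}\le CL\sqrt I+CL^3\sqrt\omega+CD'\omega^{1/4}.
\]
Since $L\ge C\log(dD')$, the last two terms sum to at most $e^{-L}$. Squaring finishes the proof. \qed

\section{Proof of Lemma~\ref{lem:collision}}\label{app:collision}

Let $\mathbf n$ denote the outer unit normal of $K$. For any vector $v$,
\[
\vol\big(K\setminus(K-v)\big)\le\frac12\int_{\partial K}|\langle v,\mathbf n\rangle| .
\]
Averaging over $v=\eta p$ and using the bound on the surface area proves the first claim.

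We include the event $|p|>d\log(1/\sigma)$ in $\mathcal B$. By Gaussian tail bounds it contributes at most $\eta\err$, and we work on its complement from now on.

Write $N=N_K$. This function is $D$-Lipschitz, and its subgradients at nonzero points have norm at least $1/D$. Put
\[
q_\sigma(x):=\sum_{i=1}^d\big(N(x+\sigma e_i)+N(x-\sigma e_i)-2N(x)\big),
\]
and call $x$ \emph{regular} if $q_\sigma(x)\le\sigma^{3/2}$.

\emph{Irregular collisions.} The integral of the $i$th summand along any line parallel to $e_i$ is at most $2D\sigma^2$. Each hyperplane projection of $K$ has volume at most the surface area of $K$. Hence $\E q_{2\sigma}(X)\le Cd^2D\sigma^2$ for $X\sim\mu_K$.

The function $q_\sigma$ increases with $\sigma$, and $q_{r\sigma}(rx)=rq_\sigma(x)$. Thus $q_\sigma(rz)\le2q_{2\sigma}(r'z)$ for all $r,r'\in[1/2,1]$. Also, $N(X)$ and $X/N(X)$ are independent, and $\PP(N(X)\le r)=r^d$. For each $r\in[1/2,1]$, Markov's inequality therefore gives
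\[
\PP(X\text{ is irregular}\mid N(X)=r)\le4\sigma^{-3/2}\,\E q_{2\sigma}(X)\le\err .
\]
A collision requires $N(X)\ge1-D\eta|p|$. Given $p$, this has probability at most $dD\eta|p|$. Irregular collisions thus have probability at most $\eta\err$, and we add them to $\mathcal B$.

\emph{Regular collisions.} Let $\xi$ be a subgradient of $N$ at a regular collision point $x$. The function $v\mapsto N(x+v)-N(x)-\langle\xi,v\rangle$ is convex and nonnegative. It vanishes at $0$ and is at most $\sigma^{3/2}$ at the points $\pm\sigma e_i$. Hence
\begin{equation}\label{eq:affine}
0\le N(x+v)-N(x)-\langle\xi,v\rangle\le\sigma^{1/2}|v|_1\qquad\text{for }|v|_1\le\sigma .
\end{equation}
Taking $v=\sigma e_i$ shows that $\big|n(x)-\xi/|\xi|\big|\le\err$. Taking $v=\eta p$ and using $N(x+\eta p)\ge1\ge N(x)$ shows that $\langle\xi,p\rangle\ge-\err$. For $y\in K$, we have $\langle\xi,y-x\rangle\le1-N(x)\le D\eta|p|$. These three estimates give both inequalities of the lemma.

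Finally, $|\langle\xi,p+p^\circ\rangle|\le\err$, so \eqref{eq:affine} gives $|N(x+\eta p)-N(x-\eta p^\circ)|\le\eta\err$. A regular collision that is not a reflection must therefore satisfy $1\le N(x+\eta p)\le1+\eta\err$. This has probability at most $(1+\eta\err)^d-1$, which is again of the form $\eta\err$. Adding this event to $\mathcal B$ completes the proof. \qed

\end{document}
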